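# THE TRADE-OFF BETWEEN LEADING CONSTANT AND REMAINDER IN $\ell_p$ AGGREGATION

Claude

*Autonomous unpublished manuscript*

We consider aggregation of $N$ arbitrary estimators of an $n$-dimensional normal mean under the $\ell_p$ loss, $1\le p<\infty$. We determine how the best remainder in an oracle inequality depends on its leading constant $C\ge1$. The dependence is a staircase. Its jumps occur at finitely many critical constants defined by a moment problem on the line, and on each step the rate is governed by the number of moments of the signal that must be learned. In particular, at noise level $\varepsilon$ and in the normalized norm, the optimal remainder of an exact oracle inequality is of order $\varepsilon(\ln N/n)^{1/(2p-2)}$ if $p$ is an even integer. For every other $p$ it is of order $\varepsilon/\sqrt{\ln(en/\ln N)}$.

*Key words and phrases.* Aggregation, exact oracle inequalities, lower bound, moment problem, normal means model.

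**1. Introduction.** This paper concerns the price of a small leading constant in aggregation. We observe

$$Y=\mu+\varepsilon w,\qquad \mu\in\mathbb R^n,\quad w\sim\mathcal N_n(0,I),\tag{1}$$

with known $\varepsilon>0$, and measure errors by $\|v\|_p=(n^{-1}\sum_t|v_t|^p)^{1/p}$. We are given estimators $\mu_1,\dots,\mu_N$, which are treated as fixed vectors. An aggregate $\hat\mu$ is any function of $Y$ and of these vectors. It should satisfy

$$\mathbb E_\mu\|\hat\mu-\mu\|_p\le C\min_i\|\mu_i-\mu\|_p+r\qquad\forall\mu\in\mathbb R^n.\tag{2}$$

The inequality is called *exact* if $C=1$. The smallest remainder available for all families is

$$r(C):=\sup_{\mu_1,\dots,\mu_N}\ \inf_{\hat\mu}\ \sup_\mu\Big\{\mathbb E_\mu\|\hat\mu-\mu\|_p-C\min_i\|\mu_i-\mu\|_p\Big\}.$$

Throughout, $2\le N\le e^n$ and

$$\eta:=\frac{\ln N}{n},\qquad \ell:=\ln(e/\eta).$$

For $p=2$ one has $r(C)\asymp\varepsilon\sqrt\eta$ for every $C\ge1$; see Nemirovski (2000) and Tsybakov (2003). Goldenshluger (2009) treated general $p$ by comparing estimates of linear functionals, in model (1) and in white noise. His selection rule has leading constant 3, and a variant has leading constant 1 when $p=2$. Juditsky and Nemirovski (2021) developed related rules for general seminorms.

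Optimal constants have been studied mainly for densities in total variation. The constant 3 of Devroye and Lugosi (2001) can be lowered to 2 if the aggregate may lie outside the family [Bousquet, Kane and Moran (2019), Bousquet et al. (2021)]. It cannot be lowered further with a remainder independent of the size of the domain [Chan et al. (2014)]. The constant 2 was recently attained with the optimal remainder by Kale, Shaeiri and Talwar (2026) and Aamand et al. (2026). To our knowledge, for $p\neq2$ neither the optimal rate of exact aggregation in (1) nor the dependence of $r(C)$ on $C$ was known.

We answer both questions. There are constants $C_1\ge\dots\ge C_{\lfloor p\rfloor}\ge1$, depending only on $p$, such that a leading constant between $C_k$ and $C_{k-1}$ costs $\varepsilon\eta^{1/(2k)}$ when $k>p/2$. The first $\lfloor p/2\rfloor$ steps cost nothing extra. Below the last constant, no aggregate improves on the trivial estimator $Y$ by more than a factor of order $\sqrt\ell$. The last constant equals 1 exactly when $p$ is an even integer.

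Parity is known to matter in the estimation of $\mathbb L_p$-norms [Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011)], and our lower bounds use the moment matching of those papers. Related constructions appear in tolerant testing [Canonne et al. (2022), Kania et al. (2025)]. Aggregation is nevertheless easier than estimating the losses of the candidates: for even $p$ the exponent is $1/(2p-2)$, against $1/(2p)$ for the norm.

Our upper bounds combine the minimax theorem with the chain rule for mutual information. This device comes from Yang and Barron (1999), Russo and Van Roy (2016) and Lattimore and Szepesvári (2019). The main work is the solution of the one-dimensional problem to which it leads.

Section 2 describes the aggregate and the critical constants. The rates are stated in Section 3 and applied to white noise in Section 4. Section 5 contains the proofs. The letter $A$ denotes positive constants that depend only on $p$ and $C$ and may change from line to line. The relation $\asymp$ is understood up to such constants.

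**2. Aggregation scheme.**

2.1. *Construction.* For a level $T$ specified in Section 5.2, let $\mathcal D$ be the set of estimators satisfying $|\hat\mu_t-Y_t|\le\varepsilon T$ for all $t$. Our aggregate minimizes over $\mathcal D$ the quantity

$$\sup_{i,\mu}\big\{\mathbb E_\mu\|\hat\mu-\mu\|_p^p-C^p\|\mu_i-\mu\|_p^p\big\}.\tag{3}$$

To analyze it, we place a finitely supported prior on the pair $(i,\mu)$ and read the coordinates one at a time, using the rule

$$\tilde\mu_t\in\mathop{\arg\min}_{|v-Y_t|\le\varepsilon T}\mathbb E\big[|v-\mu_t|^p\mid Y_1,\dots,Y_t\big].\tag{4}$$

Here and below, $\mu_t$ with a subscript $t$ is a coordinate of $\mu$, and $\mu_{i,t}$ is a coordinate of $\mu_i$. The index $i$ carries at most $\ln N$ units of information. At a typical coordinate, therefore, the conditional law of $Y_t$ hardly depends on $i$. We use nonlinear probe functions of $Y_t$ to deduce that the first few conditional moments of $\mu_t$ hardly depend on $i$ either. The next definition measures what such agreement is worth.

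2.2. *The critical constants.* For a law $\nu$ on $\mathbb R$ with finite $p$th moment put

$$d(\nu,c)=\Big(\int|x-c|^p\,\nu(dx)\Big)^{1/p},\qquad d(\nu)=\min_c d(\nu,c).$$

Call $c$ a *$C$-center* of $\nu$ if $d(\nu,c)\le Cd(\nu)$, and a *center* if this holds with $C=1$. The $C$-centers form a compact interval.

DEFINITION 1. For an integer $1\le k\le p$, let $C_k$ be the least $C\ge1$ such that any two laws with the same first $k$ moments have a common $C$-center. Put $C_0=\infty$.

Pairwise intersecting intervals have a common point. Hence any finite collection of laws with the same first $k$ moments has a common $C_k$-center.

PROPOSITION 1. (i) *One has $C_1=\sup_\zeta\|\zeta-\mathbb E\zeta\|_p/\|\zeta\|_p$, the supremum being over random variables. If $p\ge2$, then $C_2=C_1$.*

(ii) *$C_k=1$ if and only if $p$ is an even integer and $k\ge p-1$.*

(iii) *If $k$ is odd and $3\le k<p$, then $C_k<C_{k-1}$.*

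The supremum in (i) was computed by Franchetti (1990); see also Shargorodsky and Sharia (2020). It equals 2 for $p=1$. For $p>1$ and $1/p+1/q=1$ it equals

$$\max_{0<t<1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{q-1}+(1-t)^{q-1}\big)^{1/q}.$$

**3. Main results.**

3.1. *Oracle inequalities.*

THEOREM 1. *Suppose that $C$ and $\varphi$ are as in one of the following cases:*

- (a) *$C>C_k$ for an integer $k\in(p/2,p]$, and $\varphi(\eta)=\eta^{1/(2k)}$;*
- (b) *$p\ge2$, $C>C_{\lfloor p/2\rfloor}$, and $\varphi(\eta)=\eta^{1/p}\ell^{1/2-1/p}$;*
- (c) *$p\ge4$ is an even integer, $C=1$, and $\varphi(\eta)=\eta^{1/(2p-2)}$;*
- (d) *$p\ge1$ is arbitrary, $C=1$, and $\varphi(\eta)=\ell^{-1/2}$.*

*Then for every family $\mu_1,\dots,\mu_N$ the aggregate of Section 2.1 satisfies*

$$\mathbb E_\mu\|\hat\mu-\mu\|_p^p\le C^p\min_i\|\mu_i-\mu\|_p^p+A\varepsilon^p\varphi^p(\eta)\qquad\forall\mu\in\mathbb R^n.$$

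*In particular, $r(C)\le A\varepsilon\varphi(\eta)$.*

Neither the signal nor the candidates are assumed to be bounded.

3.2. *Lower bound.*

THEOREM 2. *Let $C\ge1$. There is $N_0=N_0(p,C)$ such that the following hold for $N_0\le N\le e^n$.*

- (a) *If $1\le k\le p$ and $C<C_{k-1}$, then $r(C)\ge A^{-1}\varepsilon\eta^{1/(2k)}$.*
- (b) *If $p\ge2$, then $r(C)\ge A^{-1}\varepsilon\eta^{1/p}\min(\ell,\ln N)^{1/2-1/p}$.*
- (c) *If $C<C_{\lfloor p\rfloor}$, then $r(C)\ge A^{-1}\varepsilon\ell^{-1/2}$.*

These bounds apply to all aggregates, and thus also to selection rules.

3.3. *Optimal rates.* The two theorems give the following.

COROLLARY 1. *Let $p\ne2$ and $N_0\le N\le e^n$. The order of $r(C)$ is given by the table, where the first line also assumes $N\ge n$.*

| Leading constant | Order of $r(C)$ |
|---|---|
| $C>C_{\lfloor p/2\rfloor}$, $p>2$ | $\varepsilon\eta^{1/p}\ell^{1/2-1/p}$ |
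| $C_k<C<C_{k-1}$, $p/2<k\le p$ | $\varepsilon\eta^{1/(2k)}$ |
| $1\le C<C_{p-2}$, $p$ an even integer | $\varepsilon\eta^{1/(2p-2)}$ |
| $1\le C<C_{\lfloor p\rfloor}$, all other $p$ | $\varepsilon\ell^{-1/2}$ |

By Proposition 1(ii), the last two ranges contain $C=1$. Together with the known case $p=2$, this gives the optimal rates of exact aggregation.

COROLLARY 2. *For $N_0\le N\le e^n$,*

$$r(1)\asymp\begin{cases}\varepsilon\,(\ln N/n)^{1/(2p-2)},& p=2,4,6,\dots,\\[2pt] \varepsilon\big/\sqrt{\ln(en/\ln N)},&\text{otherwise.}\end{cases}$$

REMARK 1. For $p<3$, $p\neq2$, there is a single jump, at Franchetti's constant, from a polynomial rate to a logarithmic one. For $p=4$ there is a single jump at $(1+2/\sqrt3)^{1/4}\approx1.21$, from $(\eta\ell)^{1/4}$ to $\eta^{1/6}$. By Proposition 1(iii), every odd $k\in(p/2,p)$ gives a nonempty step. The number of distinct exponents therefore grows linearly in $p$.

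REMARK 2. Some points remain open. We do not determine the rate at the critical values $C=C_k>1$ themselves, nor whether the remaining steps with $k\ge3$ are nonempty. For $N<n$, the two bounds in the first line of the table can differ by a power of $\ell$. The aggregate is defined by a convex minimax problem. It need not belong to the family, and we make no claim about its computational cost.

**4. Extension to the white noise model.** Let $Y_\varepsilon(dt)=f(t)\,dt+\varepsilon W(dt)$ on $[0,1]^d$. Goldenshluger (2009) showed that aggregation of arbitrary estimators in $\mathbb L_p$, $p>2$, can be very costly in this model. Smoothness of the target alone changes the picture, even for $C=1$.

COROLLARY 3. *Let $f$ belong to a given Hölder ball of order $\beta\in(0,1]$. Let $f_1,\dots,f_N\in\mathbb L_p$ be arbitrary, with $N$ at most polynomial in $1/\varepsilon$. There is an aggregate such that, as $\varepsilon\to0$,*

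$$\mathbb E_f\|\hat f-f\|_{\mathbb L_p}\le\min_i\|f_i-f\|_{\mathbb L_p}+O(r_\varepsilon),\qquad r_\varepsilon=\Big(\frac{\varepsilon^2}{\ln(1/\varepsilon)}\Big)^{\beta/(2\beta+d)}.$$

*For even $p\ge4$ one can take*

$$r_\varepsilon=\big(\varepsilon^2(\ln N)^{1/(p-1)}\big)^{\beta/(2\beta+d(p-2)/(p-1))}.$$

To see this, average over $n$ equal cubes. This gives (1) with noise level $\varepsilon\sqrt n$, does not increase $\|f_i-f\|_{\mathbb L_p}$, and moves $f$ by $O(n^{-\beta/d})$. Theorem 1 gives a remainder of order $n^{-\beta/d}+\varepsilon\sqrt n\,\varphi(\ln N/n)$, and it remains to balance the two terms.

Both remainders are negligible compared with the minimax rate $\varepsilon^{2\beta/(2\beta+d)}$. Some restriction on $f$ is necessary. Indeed, apply Theorem 2 to step functions and let $n\to\infty$: without a restriction, no finite remainder serves all families when $C<C_1$ and $N\ge N_0$.

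**5. Proofs.** By scaling we take $\varepsilon=1$. For random variables, $\|\zeta\|_p=(\mathbb E|\zeta|^p)^{1/p}$. Put $\psi(x)=\operatorname{sign}(x)|x|^{p-1}$.

The Hellinger distance $h$ is the $\mathbb L_2$ distance between root densities. It satisfies $\mathrm{TV}\le h\le\sqrt2$ and $h^2\le\mathrm{KL}$.

Fix an even Schwartz function $\kappa$ whose Fourier transform equals 1 on $[-1/2,1/2]$ and 0 outside $[-1,1]$. Put $\kappa_s=s^{-1}\kappa(\cdot/s)$. The integral of $\kappa$ is 1 and its other moments vanish. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|F\|_{\mathbb L_1}\le A\big(\|\hat F\|_{\mathbb L_2}+\|\hat F'\|_{\mathbb L_2}\big).\tag{5}$$

For $p\ge2$, $\theta>0$, a random variable $\zeta$ and a constant $b$,

$$\mathbb E|\zeta|^p\le(1+\theta)\,\mathbb E|\zeta-b|^p+A_\theta(\mathbb E\zeta^2)^{p/2}.\tag{6}$$

Indeed, $(1+\theta)|z-1|^p-|z|^p-1/2$ is positive near 0 and bounded below, so it is at least $-A_\theta z^2$. By homogeneity,

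$$|z|^p\le(1+\theta)|z-b|^p-|b|^p/2+A_\theta|b|^{p-2}z^2.$$

Take expectations and maximize the last two terms over $|b|$.

5.1. *Proof of Proposition 1.* (i) Let $F$ be the supremum. The mean of any law is an $F$-center, so $C_1\le F$. If $1\le C<F$, there is a law with mean zero for which 0 is not a $C$-center. Its reflection has the same first two moments. If $c$ were a common $C$-center, so would be $-c$, and hence 0. This proves (i).

(ii) Let $p$ be even and $k\ge p-1$. For laws with the same first $k$ moments, $d(\nu_0,c)^p-d(\nu_1,c)^p$ does not depend on $c$. Thus $C_k=1$.

In the other cases with $p>1$, $\psi$ is not a polynomial of degree at most $k$. By linear algebra there are finitely supported laws with the same first $k$ moments and $\int\psi\,d\nu_0<\int\psi\,d\nu_1$. Mixing both with the same suitable point mass, we can arrange that $\int\psi\,d\nu_0<0<\int\psi\,d\nu_1$. Their unique centers then lie on opposite sides of 0, so $C_k>1$. For $p=1$ we have $C_1=2$.

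(iii) By (ii) we may assume that $C:=C_k>1$. We first show that

$$\Lambda(\nu_0,\nu_1)=\min_c\max_i\, d(\nu_i,c)/d(\nu_i)$$

attains the value $C$ on a pair with the same first $k$ moments. Take such pairs with $\Lambda\to C$, normalized to mean 0 and variance 1. By (6),

$$d(\nu_i,c)^p\le(1+\theta)d(\nu_i)^p+A_\theta(1+c^2)^{p/2}.$$

Suppose that $d(\nu_0)\to\infty$ along a subsequence. Choose $c=0$ if also $d(\nu_1)\to\infty$. If $d(\nu_1)$ stays bounded, choose the center of $\nu_1$, which is bounded. In both cases $\Lambda\to1$, a contradiction.

The $p$th moments are therefore bounded, and we may pass to weak limits $\nu_i^*$. The first $k<p$ moments converge. Moreover, $d(\nu_i,c)^p\to d(\nu_i^*,c)^p+e_i$ locally uniformly in $c$, with constants $e_i\ge0$. Removing $e_i$ cannot decrease the ratios, so the limit pair has $\Lambda=C$. Denote it again by $\nu_0,\nu_1$.

By strict convexity, its two intervals of $C$-centers touch at a single point, which we translate to 0. Let the centers be $a_0<0<a_1$, and put $G_i(x)=|x|^p-C^p|x-a_i|^p$. Then $\int G_i\,d\nu_i=0$.

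Suppose that $C_{k-1}=C$. Then $\nu_i$ maximizes $\int G_i\,d\nu$ among laws with the same first $k-1$ moments. Otherwise, a small admixture of a better law would make the two intervals disjoint.

We now count atoms, as in the classical moment problem [Karlin and Studden (1966)]. Suppose that $\nu_i$ has at least $(k+3)/2$ support points. No nonzero nonnegative polynomial of degree at most $k-1$ vanishes on all of them, so its vector of $k-1$ moments is interior to the moment set. The maximal value of $\int G_i\,d\nu$ is a finite concave function of that vector. A supergradient gives a polynomial $P\ge G_i$ of degree at most $k-1$ that equals $G_i$ on the support.

Then $(P-G_i)'$ has at least $k+2$ zeros, and $G_i^{(k)}$ has at least three. But for odd $k$, the equation $G_i^{(k)}(x)=0$ reads $x=C^{p/(p-k)}(x-a_i)$ and has one solution. Hence each $\nu_i$ has at most $(k+1)/2$ atoms.

The measure $\nu_0-\nu_1$ is thus carried by at most $k+1$ points and annihilates polynomials of degree $k$. It is zero, which contradicts $a_0<a_1$. $\square$

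5.2. *Proof of Theorem 1.* Put $\tau=\sqrt{2p}$. Let $T=T(\eta)$ equal $A_1\ell^{1/2}$ in cases (a)–(c) and $A_1\ell^p$ in case (d). Here $A_1$ is so large that, for a standard normal $w$,

$$\mathbb E\big[(1+|w|^p)\mathbf 1\{|w|>T/(16\tau)\}\big]\le\eta^2.\tag{7}$$

LEMMA 1. *Let $(a,x)$ be a finitely supported pair of real random variables, and let $y=x+w$ with an independent standard normal $w$. Suppose that the mutual information satisfies $I(a;y)\le\eta$, where $0<\eta\le1$. In each case of Theorem 1 there is a function $g$ with $|g(y)-y|\le T(\eta)$ and*

$$\mathbb E|g(y)-x|^p\le C^p\,\mathbb E|x-a|^p+A\varphi^p(\eta).$$

The lemma is proved in Section 5.3. In each case,

$$\varphi^p(\eta')\le A(\eta'/\eta)\varphi^p(\eta),\qquad T(\eta')\le T(\eta)\qquad\text{for }\eta\le\eta'\le1.$$

When $I(a;y)>1$ we can use $g(y)=y$. The lemma therefore holds with no restriction on $I(a;y)$ if the remainder is replaced by $A\varphi^p(\eta)(1+I(a;y)/\eta)$.

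Let $(J,\mu)$ have a finitely supported prior, where $J\in\{1,\dots,N\}$. Apply this bound conditionally on $Y_1,\dots,Y_{t-1}$, with $a=\mu_{J,t}$ and $x=\mu_t$. The rule (4) is at least as good as $g$. By data processing and the chain rule,

$$\sum_tI(\mu_{J,t};Y_t\mid Y_1,\dots,Y_{t-1})\le I(J;Y)\le\ln N=n\eta.$$

Averaging over $t$ gives

$$\mathbb E\|\tilde\mu-\mu\|_p^p-C^p\,\mathbb E\|\mu_J-\mu\|_p^p\le A\varphi^p(\eta).$$

The set $\mathcal D$ is convex and weakly compact in $\mathbb L_2(\mathcal N_n(0,I);\mathbb R^n)$. For fixed $\mu$ the risk is convex and, by dominated convergence, norm continuous on $\mathcal D$. It is therefore weakly lower semicontinuous.

The minimax theorem of Fan (1953) allows the exchange of minimum and supremum for a function that is convex and lower semicontinuous on a compact convex set and affine in its other argument. Apply it to $\mathcal D$ and the finitely supported priors. The minimum of (3) is attained and is at most $A\varphi^p(\eta)$. $\square$

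5.3. *Proof of Lemma 1.* The choice $g(y)=y$ suffices if $\eta$ is bounded away from zero or if $\mathbb E|x-a|^p\ge\mathbb E|w|^p$. We therefore assume that $\eta$ is small and $\mathbb E|x-a|^p\le A$. Translate $(a,x)$ so that $y$ has median 0.

Write $\mathbb E_a$ for expectation given $a$. Let $P_a$ and $P$ be the conditional and unconditional laws of $y$, and put $h_a=h(P_a,P)$ and $K_a=\mathrm{KL}(P_a\|P)$. Then $\mathbb Eh_a^2\le\mathbb EK_a\le\eta$.

(1) *Truncation.* Let $[\cdot]_T$ be projection onto $[-T,T]$, and put $u(v)=\mathbb E[v+\tau w]_T$. The function $u$ is odd, increasing, 1-Lipschitz and bounded by $T$. Also $|u(v)-[v]_T|\le\tau$, and by (7),

$$|u(v)-v|\le\tau\eta^2\qquad\text{for }|v|\le3T/4.\tag{8}$$

If $h_a\le1/4$, then $P_a$ gives mass at least $1/4$ to each half-line, so $|a|^p\le4\mathbb E_a|y-a|^p$. Hence $\mathbb E|u(a)|^p\le A+16\eta T^p\le A$, and consequently $\mathbb E|u(x)|^p\le A$.

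Let $c_0$ be a center of the law of $u(x)$. Then $|c_0|\le A\le T/16$. Define

$$\xi=u(x)-c_0,\qquad\alpha=u(a)-c_0,\qquad\rho=\|\xi\|_p,\qquad m_j=\mathbb E|\xi|^j.$$

We have $|\xi|,|\alpha|\le2T$, $\rho\le A$ and $|\xi-\alpha|\le|x-a|$. Also $\|\xi-c\|_p\ge\rho$ for every constant $c$.

Take $g(y)=c_0$ if $|y|\le T/4$, and $g(y)=y$ otherwise. We claim that

$$\mathbb E\big[|g(y)-x|^p\mid x\big]\le|\xi|^p+A\eta.$$

If $|y|>T/4$ and $|w|\le T/16$, then $|w|\le|x-c_0|$. Thus

$$|g(y)-x|^p\le|x-c_0|^p+|w|^p\mathbf 1\{|w|>T/16\}.$$

For $|x|\le3T/4$ the claim now follows from (7) and (8). For $|x|>3T/4$ we have $|g(y)-x|\le|w|+T\mathbf 1\{|w|\ge T/2\}$. The conditional risk is then at most $A$, whereas $|\xi|\ge T/2$. This proves the claim.

Since $\eta\le A\varphi^p(\eta)$, it remains to prove

$$\rho^p\le C^p\,\mathbb E|\xi-\alpha|^p+A\varphi^p(\eta).\tag{9}$$

(2) *Probe functions.* As a Gaussian convolution, $U=u-c_0$ extends to an entire function, and

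$$|U(v+iv')|\le e^{v'^2/(2\tau^2)}\big(|U(v)|+2\tau\big).$$

For integers $1\le j\le p$ put $H_j(v)=\mathbb E\,U(v+iw')^j$, where $w'$ is standard normal. This is the complex shift of Stefanski (1989). The function $H_j$ is real, and

$$|H_j(y)|\le A\min(T,\,1+|\xi|+|w|)^j.\tag{10}$$

The law of $w+iw'$ is rotation invariant, so the mean value property gives $\mathbb E[H_j(y)\mid x]=\xi^j$. Therefore

$$\delta_j:=\mathbb E_a\xi^j-\mathbb E\xi^j=\int H_j\,d(P_a-P).$$

For the densities write $P_a-P=2\sqrt P(\sqrt{P_a}-\sqrt P)+(\sqrt{P_a}-\sqrt P)^2$. Then (10) yields

$$|\delta_j|\le Ah_a\big(1+m_{2j}^{1/2}\big)+AT^jh_a^2.\tag{11}$$

In particular, $|\delta_j|\le AT^jh_a$.

(3) *Cases (a) and (b): matching the moments.* In case (b) put $k=\lfloor p/2\rfloor$. Since $C_2=C_1$, case (b) with $k=2$ can be treated with $k=1$. Case (a) with $k=2$ follows from (b). We may thus assume that $k=1$ or $k\ge3$.

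Fix $C'\in(C_k,C)$. Put $j_0=1$ if $k=1$, and $j_0=2$ if $k\ge3$. We show that

$$\rho^p\le C'^p\,\mathbb E|\xi-\alpha|^p+A\,\mathbb E|\delta_{j_0}|^{p/j_0}+A\eta^{p/(2k)}.\tag{12}$$

Let $k=1$. The conditional laws of $\xi-\delta_1$ have the same mean, so they have a common $C_1$-center $c$. Hence

$$\rho\le\|\xi-c\|_p\le C_1\|\xi-\alpha\|_p+\|\delta_1\|_p,$$

which implies (12).

Let $k\ge3$, so that $p\ge3$. We may assume that $\|\xi-\alpha\|_p\le\rho$, whence $\|\alpha\|_p\le2\rho$. We may also assume that $\rho\ge A_0\eta^{1/(2k)}$, with $A_0\ge1$ to be chosen. Use (11), the bound $m_{2j}\le1+(2T)^{2j}\rho^p$, and $\rho\le A$. For $j\le k$ this gives

$$\rho^{-j}\,\mathbb E|\delta_j|\le A\sqrt\eta\,\rho^{-k}(1+T^k\rho)\le A\big(A_0^{-k}+T^k\eta^{1/(2k)}\big).\tag{13}$$

The Vandermonde matrix is invertible, so there is $\theta_k>0$ with the following property. Any perturbation, of size at most $\theta_k$, of the first $k$ moments of the uniform law on $\{0,\dots,k\}$ is realized by a law on the same points.

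Fix $\theta\in(0,1)$. Call $a$ *good* if $|\delta_j|\le\theta\theta_k\rho^j$ for all $j\le k$, and *bad* otherwise. By (13), the probability of bad $a$ is as small as we wish when $A_0$ is large and $\eta$ is small.

For good $a$, choose a law $\sigma_a$ on $\{0,\rho,\dots,k\rho\}$ whose $j$th moment, $j\le k$, is that of the uniform law on these points minus $\delta_j/\theta$. The laws

$$\big(\mathrm{Law}(\xi\mid a)+\theta\sigma_a\big)/(1+\theta)$$

then have the same first $k$ moments. Let $c$ be a common $C_k$-center. For good $a$,

$$\mathbb E_a|\xi-c|^p\le C_k^p\big[\mathbb E_a|\xi-\alpha|^p+\theta(k\rho+|\alpha|)^p\big].$$

Averaging over good $a$, whose probability is at least $1/2$, shows in particular that $|c|\le A\rho$.

For bad $a$, apply (6) conditionally, with $\zeta=\xi-c$ and $b=\alpha-c$. Since $\mathbb E_a\xi^2\le\rho^2+|\delta_2|$,

$$\mathbb E_a|\xi-c|^p\le(1+\theta)\,\mathbb E_a|\xi-\alpha|^p+A_\theta\big(\rho^p+|\delta_2|^{p/2}\big).$$

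Combining the two bounds, we obtain

$$\rho^p\le\mathbb E|\xi-c|^p\le(1+\theta)C_k^p\,\mathbb E|\xi-\alpha|^p+\big(A\theta+A_\theta\mathbb P(a\text{ bad})\big)\rho^p+A_\theta\mathbb E|\delta_2|^{p/2}.$$

Choose $\theta$ small, then $A_0$ large, and then $\eta$ small. This proves (12).

(4) *Cases (a) and (b): conclusion.* By step (2), the last two terms of (12) are at most $AT^p\sqrt\eta+A\eta^{p/(2k)}\le AT^p\sqrt\eta$. If $\rho^p\ge\eta^{1/4}$, they are at most $(1-(C'/C)^p)\rho^p$, and (9) follows.

Otherwise $\mathbb P(|\xi|>1)\le\eta^{1/4}$. Recall that $T^2=A_1^2\ell$. By (10),

$$\mathbb E\exp\{A^{-1}|H_j(y)|^{2/j}\}\le A,\qquad j=j_0,$$

for sufficiently large $A$. Theorem 2.1 of Bolley and Villani (2005) states that, for $F\ge0$, the integral $\int F\,d|P_a-P|$ is bounded by each of

$$\sqrt2\Big(1+\ln\int e^{F^2}dP\Big)^{1/2}\sqrt{K_a},\qquad\Big(\frac32+\ln\int e^{2F}dP\Big)\Big(\sqrt{K_a}+\frac{K_a}2\Big).$$

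Hence $|\delta_1|\le A\sqrt{K_a}$ if $j_0=1$, and $|\delta_2|\le A(\sqrt{K_a}+K_a)$ if $j_0=2$. Together with $|\delta_j|\le AT^j$, these bounds give, respectively,

$$\mathbb E|\delta_1|^p\le\begin{cases}A\eta^{p/2},&p\le2,\\ AT^{p-2}\eta,&p>2,\end{cases}\qquad\mathbb E|\delta_2|^{p/2}\le A\eta^{\min(1,p/4)}+AT^{p-2}\eta.$$

In each instance the bound is at most $A\varphi^p(\eta)$, and so is $\eta^{p/(2k)}$. Thus (9) holds.

(5) *Case (c).* For a constant $b$ put $D(b)=\mathbb E[(\xi-b)^p-\xi^p]$. Since 0 is the center of $\xi$, we have $\mathbb E\xi^{p-1}=0$. Taylor's formula gives

$$D(b)=p(p-1)b^2\,\mathbb E\int_0^1(1-t)(\xi-tb)^{p-2}dt\ge A^{-1}(b^p+b^2m_{p-2}).$$

The terms of orders 0 and $p$ in $\xi$ make no contribution to the following sum:

$$\mathbb E_a[(\xi-\alpha)^p-\xi^p]=D(\alpha)+\sum_{j=1}^{p-1}\binom pj(-\alpha)^{p-j}\delta_j.$$

For $1\le j\le p-1$ we have

$$\alpha^{2(p-j)}m_{2j}\le(2T)^p(\alpha^p+\alpha^2m_{p-2})\le AT^pD(\alpha).$$

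By (11) and Young's inequality, for any $\theta>0$,

$$|\alpha|^{p-j}|\delta_j|\le A\Big(h_a|\alpha|^{p-j}+h_a\sqrt{T^pD(\alpha)}+T^ph_a^2\Big)\le\theta D(\alpha)+A_\theta\big(h_a^{p/(p-1)}+T^ph_a^2\big).$$

Take $\theta=2^{-p}$ and average over $a$. We get

$$\rho^p-\mathbb E(\xi-\alpha)^p\le A\big(\eta^{p/(2p-2)}+T^p\eta\big).$$

This is (9), because $p\ge4$.

(6) *Case (d).* Put $s=2/\sqrt\ell$ and $G_a(v)=|u(v)-u(a)|^p$. We claim that

$$|G_a-G_a*\kappa_s|(v)\le As^p+AT^{p-1}\mathbf 1\{|v|>T/2\}.\tag{14}$$

For $|v|>T/2$, use that $G_a$ is Lipschitz with constant $AT^{p-1}$.

For $|v|\le T/2$, write $G_a=|\cdot-u(a)|^p+e$. The Taylor expansion of $|\cdot|^p$ of degree $\lceil p\rceil-1$ has remainder at most $A|z|^p$ at increment $z$, uniformly in the base point. The moments of $\kappa$ vanish, so the first summand contributes at most $As^p$. By (8), $|e|\le AT^{p-1}\eta^2$ on $[-3T/4,3T/4]$, and $|e(z)|\le A|z|^p$ elsewhere. The second summand therefore contributes at most

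$$AT^{p-1}\eta^2+A\int|z|^p|\kappa_s(z)|\,dz\le As^p.$$

This proves (14). Since $\mathbb P(|x|>T/2)\le AT^{-p}$ and $T^{-1}\le As^p$, the right side of (14) at $v=x$ has expectation at most $As^p$.

Let $Q$ have Fourier transform $\hat\kappa(st)e^{t^2/2}$. By (5), $\|Q\|_{\mathbb L_1}\le Ae^{1/s^2}\le A\eta^{-1/4}$. The probe $H_a=G_a*Q$ satisfies

$$\mathbb EH_a(v+w)=G_a*\kappa_s(v),\qquad|H_a|\le AT^p\eta^{-1/4}.$$

Let $x'$ be a copy of $x$ independent of $a$. Then

$$|\mathbb EG_a(x)-\mathbb EG_a(x')|\le As^p+AT^p\eta^{-1/4}\,\mathbb Eh_a\le As^p.$$

Finally, $\mathbb EG_a(x)=\mathbb E|\xi-\alpha|^p$, while $\mathbb EG_a(x')\ge\rho^p$. This gives (9). $\square$

5.4. *Proof of Theorem 2.* (1) *Two laws.* Suppose that $C<C_m$. There are laws $\nu_0,\nu_1$ with the same first $m$ moments and disjoint intervals of $C$-centers. For $m=0$ take two point masses. Translate so that 0 lies strictly between the intervals, and choose centers $a_0<0<a_1$. Then $d(\nu_i,0)>Cd(\nu_i,a_i)$, and convexity gives $\int\psi\,d\nu_0<0<\int\psi\,d\nu_1$.

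By Carathéodory's theorem, we may replace the laws by finitely supported ones while preserving the first $m$ moments and the integrals of $\psi$, $|x|^p$ and $|x-a_i|^p$. Let $[-M,M]$ contain the supports.

Choose the law of $J\in\{0,1\}$ so that, with $x\sim\nu_J$,

$$\mathbb E\psi(x)=0,\qquad X:=\|x\|_p>C\|x-a_J\|_p.\tag{15}$$

(2) *A general bound.* Put $B=\lfloor\ln N\rfloor$ and $b=\lfloor n/B\rfloor$. Then $n/2\le Bb\le n$ and $b\le2/\eta$. For a small $\theta>0$, consider laws $\nu_i'=(1-\theta')\nu_i+\theta'\omega_i$ such that

$$\theta'\le\theta,\qquad\theta'\int|x-a_i|^p\,d\omega_i\le\theta.\tag{16}$$

Let $P_i$ be the law of $sx+w$ with $x\sim\nu_i'$. We claim that, if $\theta$ is small enough and $N_0$ is large enough, then

$$s\le\theta\quad\text{and}\quad\mathrm{TV}(P_0^{\otimes b},P_1^{\otimes b})\le\theta\qquad\Longrightarrow\qquad r(C)\ge A^{-1}s.\tag{17}$$

Form $B$ blocks of length $b$, and set the other coordinates to zero. The candidates are the $2^B\le N$ vectors that equal either $sa_0$ or $sa_1$ on each block. Draw an independent copy of $J$ for each block. Within the block, draw the $x_t$ independently from $\nu_J'$ and put $\mu_t=sx_t$.

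We normalize norms and scalar products by the $Bb$ active coordinates, which changes the final bound by a factor of at most 2. The expected oracle loss is at most $s(\|x-a_J\|_p^p+\theta)^{1/p}$.

Let $\chi_t$ indicate that $x_t$ came from the component $\nu_J$. Given an estimator, let $v_t$ be the projection of $\hat\mu_t/s$ onto $[-M,M]$. Put

$$e_t=\chi_t(x_t-v_t),\qquad z_t=\chi_t\psi(x_t)/X^{p-1}.$$

Since $|e_t|\le2M$, Hölder's inequality gives

$$s^{-1}\|\hat\mu-\mu\|_p\ge\|e\|_p\ge\langle z,e\rangle-2M(\|z\|_q-1)_+.$$

The last term vanishes for $p=1$. For $p>1$, $\|z\|_q^q$ is an average of $B$ independent bounded variables with mean at most 1. The last term therefore has expectation at most $A/\sqrt B$. Also $\mathbb Ez_tx_t=(1-\theta')X$.

Given $\chi_t=1$, the law of $(x_t,Y)$ is within $\theta+Ms$ in total variation of a product law with the same first marginal. To see this, replace the other observations in the block by draws from $P_0$, and replace $Y_t$ by a standard normal variable. By (15), $|\mathbb Ez_tv_t|\le A\theta$. Hence

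$$\mathbb E\|\hat\mu-\mu\|_p\ge s\big(X-A\theta-A/\sqrt B\big).$$

The strict inequality in (15) now proves (17).

(3) *Part (a).* Take $m=k-1$ and $\theta'=0$. We have $h^2(P_0,P_1)\le As^{2k}$ for $s\le1$. For $k=1$ this is immediate.

For $k\ge2$, translate the common mean to zero, which does not change $h$. By Jensen's inequality, the density of $P_1$ is at least $A^{-1}$ times the standard normal density. Expansion in Hermite polynomials gives

$$h^2(P_0,P_1)\le\chi^2(P_0\|P_1)\le A\sum_{j\ge k}\frac{s^{2j}}{j!}\Big(\int x^j\,d(\nu_0-\nu_1)\Big)^2\le As^{2k}.$$

Thus $\mathrm{TV}(P_0^{\otimes b},P_1^{\otimes b})\le A\sqrt b\,s^k$. We can apply (17) with $s$ a small multiple of $\eta^{1/(2k)}$.

(4) *Part (c).* Take $m=\lfloor p\rfloor$. We hide all the higher moments at a small cost in $\mathbb L_p$. For $R\ge1$ let $F=(\nu_1-\nu_0)*\kappa_R$, so that $\int F=0$. Taylor's formula and the matching moments give

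$$|F(x)|\le A\sup_{|v|\le M}|\kappa_R^{(m+1)}(x-v)|.$$

Hence $\int(1+|x|)^p|F|\le AR^{p-m-1}$, which tends to zero as $R\to\infty$.

Let $\nu_0'$ and $\nu_1'$ be the normalizations of $\nu_0+F_+\,dx$ and $\nu_1+F_-\,dx$. The two normalizing constants agree, and (16) holds for a fixed large $R$.

The difference $\nu_1'-\nu_0'$ is proportional to $(\nu_1-\nu_0)-F\,dx$. Its Fourier transform vanishes on $|t|\le1/(2R)$ and is bounded together with its derivative. After scaling by $s$ and convolving with the normal law, (5) gives

$$\mathrm{TV}(P_0,P_1)\le A\exp\{-1/(16R^2s^2)\}.$$

Total variation is subadditive over products, and $b\le e^\ell$. We can therefore apply (17) with $s$ a small multiple of $\ell^{-1/2}$.

(5) *Part (b).* This is the standard sparse construction. Since $r(C)$ is nondecreasing in $N$, we may assume that $\eta\le1/4$. Now put

$$b=\lfloor\min(N,1/\eta)\rfloor\ge4,\qquad B=\lfloor\ln N/\ln b\rfloor,\qquad s^2=(\ln b)/2.$$

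Then $Bb\le n$. Take the $b^B\le N$ vectors that have one entry $s$ in each of $B$ blocks of length $b$ and vanish elsewhere. Let $\mu$ be uniform on this family, so that the oracle loss is zero.

By Fano's inequality, the nearest-candidate decoder in a block errs with probability at least $3/4-\ln2/\ln b\ge1/4$. Each error forces $\sum_t|\hat\mu_t-\mu_t|^p\ge(s/2)^p$ on that block. Since $z^{1/p}\ge z$ on $[0,1]$,

$$r(C)\ge\frac s8\Big(\frac Bn\Big)^{1/p}\ge A^{-1}\eta^{1/p}(\ln b)^{1/2-1/p}.$$

As $\ln b\asymp\min(\ell,\ln N)$, part (b) follows. $\square$
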